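\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{Momentum Aggregation without Smoothness:\\ Faster Private Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster private algorithm for $d$-dimensional Lipschitz losses that are neither smooth nor convex. It is $(\epsilon,\delta)$-differentially private and finds a $(\beta,\alpha)$-Goldstein stationary point in one pass over $\tilde O\big(\frac{1}{\beta\alpha^3}+\frac{\sqrt d}{\epsilon\beta\alpha^{9/4}}\big)$ examples, with one gradient per example. The previous best single-pass privacy terms were $\frac{d}{\epsilon\beta\alpha^2}$ and $\frac{\sqrt d}{\epsilon\beta\alpha^3}$. For empirical risk minimization we reduce the number of gradient evaluations from $\tilde O\big(\frac{\sqrt d}{\beta\alpha^3}\big)$ to $\tilde O\big(\frac{1}{\beta\alpha^3}+\frac{\sqrt d}{\beta\alpha^{9/4}}\big)$. The main step is to show that, when queries are randomly perturbed, a Lipschitz loss correlates with tree-aggregation noise as if it had a dimension-free smoothness constant.
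\end{abstract}

\section{Introduction}
Models trained on medical records, messages or financial histories can reveal the examples they were trained on. The standard protection is to require that the training algorithm be differentially private.

\begin{Definition}[Differential Privacy \cite{dmns}]
A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if
\[
P[M(D)\in E]\le e^\epsilon P[M(D')\in E]+\delta
\]
for every event $E$ and all $D,D'\in\mathcal X^N$ that agree in all but one entry.
\end{Definition}

We study private optimization of $F(w)=\E_{x\sim\mathcal P}[f(w,x)]$ over $w\in\R^d$. Here $\mathcal P$ is either an unknown distribution from which $N$ examples are drawn or, in empirical risk minimization (ERM), the uniform distribution on the dataset. We assume only that $f$ is Lipschitz in $w$, since the losses of networks with ReLU or max-pooling layers are not smooth. Such losses need not have small gradients anywhere. The usual goal is therefore a $(\beta,\alpha)$-stationary point \cite{goldstein,zljsj}: a point such that some convex combination of gradients within distance $\beta$ of it has norm at most $\alpha$. In this introduction the Lipschitz constant and the initial suboptimality are $1$.

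For smooth losses, Tran and Cutkosky \cite{tc} compute momentum by tree aggregation \cite{css,dnpr}, and they lower its sensitivity by using the closeness of an example's gradients at nearby points. They and Arora et al.\ \cite{arora} independently obtain the ERM rate $\tilde O((\sqrt d/\epsilon N)^{2/3})$. In a single pass, trees of gradient differences need $\tilde O(\alpha^{-3}+\sqrt d/(\epsilon\alpha^2))$ examples \cite{arora,lt}. These results use smoothness twice. It makes gradient differences small, and this in turn makes the tree noise so small that its dependence on the iterates can be ignored.

Less is known without smoothness. The non-private complexity is $\Theta(1/(\beta\alpha^3))$ \cite{cmo}; see also \cite{k26}. Zhang, Tran and Cutkosky \cite{ztc} gave the first private algorithm. Kornowski, Liu and Talwar \cite{klt}, the closest work to ours, improved its single-pass sample complexity by a factor of $\sqrt d$. Both apply the tree to gradient differences of a randomly smoothed loss. That loss has smoothness constant of order $\sqrt d/\beta$, which leads to extra factors of the dimension.

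One can avoid those factors by running the method of \cite{cmo} on minibatches of $\tilde O(\sqrt d/\epsilon)$ examples with independent noise. This multiplies the whole non-private cost by $\sqrt d/\epsilon$. The usual regret analysis of tree noise for Lipschitz losses \cite{kairouz} does no better. In the convex case, Menart and Nikolov \cite{mn} prove that a factor $\sqrt d$ is unavoidable in high dimension for methods that privatize each minibatch separately.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Single-pass method & Privacy term in the sample complexity\\
\midrule
Zhang, Tran and Cutkosky \cite{ztc} & $d^{3/2}/(\epsilon\beta\alpha^2)$\\
Kornowski, Liu and Talwar \cite{klt} & $d/(\epsilon\beta\alpha^2)$\\
Method of \cite{cmo} with independent noise & $\sqrt d/(\epsilon\beta\alpha^3)$\\
Theorem \ref{thm:utility} & $\sqrt d/(\epsilon\beta\alpha^{9/4})$\\
\bottomrule
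\end{tabular}
\caption{The cost of privacy for non-smooth non-convex losses, up to logarithms.}
\label{tab}
\end{table}

\textbf{Contributions.} We show that tree-aggregated momentum gives a polynomial speedup without smoothness, convexity or gradient differences. Our algorithm has batch size one, and its whole trajectory is private. In a single pass, without privacy amplification, it needs
\[
\tilde O\left(\frac1{\beta\alpha^3}+\frac{\sqrt d}{\epsilon\beta\alpha^{9/4}}\right)
\]
examples. The first term is the non-private complexity. When $d\ge\alpha^{-1/2}$, the second improves the best earlier entry of Table \ref{tab} by the factor $\min\{\sqrt d\,\alpha^{1/4},\alpha^{-3/4}\}$. For constant $\beta$, the bound is within $\alpha^{-1/4}$ of the single-pass bound for smooth losses.

We then give two variants. For ERM, amplification by sampling removes the factor $1/\epsilon$ from the number of gradient evaluations. With only two function values per example, the algorithm matches the non-private zeroth-order rate, up to logarithms, in every dimension once $\epsilon\ge\alpha^{3/4}$.

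\textbf{Organization.} Section \ref{sec:prelim} fixes the assumptions and notation. Section \ref{sec:main} presents the algorithm and its privacy and utility guarantees. Section \ref{sec:variants} treats ERM and function-value access, and Section \ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\textbf{Assumptions.} The loss $f$ is measurable, and $f(\cdot,x)$ is $G$-Lipschitz in the Euclidean norm for every $x$. The objective $F$ is finite, and we are given $w_0$ with $F(w_0)-\inf F\le R$. We assume $\alpha\le G$, $\epsilon\le1$ and $\delta\le1/e$. We also assume $G\beta\le R$, which can be arranged by increasing $R$. The failure probability is $p\in(0,1)$, and $\tilde O$ hides logarithms of all parameters.

We set $\nabla f=0$ where $f$ is not differentiable. By Rademacher's theorem, Fubini's theorem and dominated convergence, $\E_x\nabla f(w,x)=\nabla F(w)$ for almost every $w$. All our query points have densities, so the exceptional set plays no role.

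\begin{Definition}[Goldstein stationarity]
Let $\partial_\beta F(w)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $\beta$ of $w$. Put $\|\nabla F(w)\|_\beta=\min\{\|g\|:g\in\partial_\beta F(w)\}$. The point $w$ is $(\beta,\alpha)$-stationary if $\|\nabla F(w)\|_\beta\le\alpha$.
\end{Definition}

For $Z\sim\N(0,\sigma^2I)$ let $F_\sigma(w)=\E F(w+Z)$ \cite{dbw}. This function is $G$-Lipschitz and continuously differentiable, with $\nabla F_\sigma(w)=\E\nabla F(w+Z)$ and $|F_\sigma-F|\le G\sigma\sqrt d$.

\textbf{Differential Privacy.} Write $D_a$ for the R\'enyi divergence of order $a>1$. We use three facts from \cite{mironov}. First, $D_a(\N(\mu,\tau^2I)\|\N(\mu',\tau^2I))=a\|\mu-\mu'\|^2/(2\tau^2)$. Second, bounds on $D_a$ add under adaptive composition. Third, if $D_a\le a\rho$ for all $a>1$, then the DP inequality holds with parameters $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$.

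\textbf{Tree-aggregation.} Let $m$ be a power of two and $\ell=1+\log_2m$. The nodes of the tree are the dyadic subintervals of $\{1,\dots,m\}$. Each index lies in $\ell$ nodes. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into a set $\mathcal C(t)$ of at most $\ell$ nodes. Given vectors $g_1,\dots,g_m$ and independent noises $\xi_\nu\sim\N(0,\tau^2I)$, one for each node $\nu$, define
\begin{equation}\label{eq:tree}
S_t=\sum_{j\le t}g_j,\qquad \zeta_t=\sum_{\nu\in\mathcal C(t)}\xi_\nu,\qquad \hat S_t=S_t+\zeta_t .
\end{equation}
All three are zero at $t=0$. Note that $\E\|\zeta_t\|^2\le V:=\ell d\tau^2$, and that $\zeta_m$ is the noise of the root, which appears in no earlier prefix.

\section{Private Non-smooth Momentum}\label{sec:main}
The difficulty with tree aggregation is that its noise is reused. The noise $\zeta_{t-1}$ has already moved the iterates by the time $g_t$ is computed, so $\langle g_t,\zeta_{t-1}\rangle$ need not have mean zero. For a non-smooth loss, an arbitrarily small movement can make this inner product as large as $G\|\zeta_{t-1}\|$. Algorithm \ref{alg} addresses this in two ways.

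First, it adds a fresh Gaussian $Z_t$ of norm about $\beta$ to every query. The loss can then learn little about the tree noise, as long as that noise has moved the query by much less than $\beta$.

Second, it runs in \emph{blocks} of $m$ steps, each with a new tree, and splits the velocity into two parts. A slow momentum $u$ is fixed during the block. A fast momentum $c_t\hat S_{t-1}$ restarts from zero in each block, and only this part depends on the current tree. Its weights $c_t$ decrease, which acts as friction and keeps its displacement small.

A \emph{window} is a sequence of $B$ consecutive blocks in one run. The algorithm looks for a window in which the iterates move little and the gradients nearly cancel. We evaluate each gradient at a random point of the step, a device due to \cite{zljsj,cmo} that was combined with momentum in \cite{zc}. Restarts were used to analyze correlated noise on smooth losses in \cite{koloskova}.

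\begin{algorithm}[h]
\caption{Private non-smooth momentum}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} initial point $w_0$, a stream of examples, parameters \eqref{eq:p1}--\eqref{eq:p3}.
\FOR{each of $J$ runs}
\STATE $w\gets w_0$, $u\gets0$.
\FOR{blocks $k=1,\dots,n$}
\STATE Start a new tree with noise level $\tau$ and set $y_0\gets w$.
\FOR{$t=1,\dots,m$}
\STATE $c_t\gets2-t/m$, \quad $v_t\gets u+c_t\hat S_{t-1}$, \quad $y_t\gets y_{t-1}-\eta v_t$.
\STATE Draw $s_t\sim\mathrm{Unif}[0,1]$ and $Z_t\sim\N(0,\sigma^2I)$. Set $q_t\gets y_{t-1}-s_t\eta v_t+Z_t$.
\STATE Read the next example $x_t$, set $g_t\gets\nabla f(q_t,x_t)$, and compute $\hat S_t$ by \eqref{eq:tree}.
\ENDFOR
\STATE Record the noisy sum $M_k\gets\hat S_m$ and the path length $\Lambda_k\gets\eta\sum_t\|v_t\|$.
\STATE $w\gets y_m$, \quad $u\gets(1-1/B)(u+M_k)$.
\ENDFOR
\ENDFOR
\STATE Accept a window if its blocks satisfy $\|\sum_kM_k\|\le\alpha Bm/2$ and $\sum_k\Lambda_k\le\beta/2$.
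\STATE \textbf{return} the starting point $\hat w$ of the first accepted window, or $w_0$ if there is none.
\end{algorithmic}
\end{algorithm}

To set the parameters, first let
\begin{equation}\label{eq:p1}
\sigma=\frac{\beta}{3\big(\sqrt d+\sqrt{2\log(16G/\alpha)}\big)},\qquad
B_0=\left\lceil\sqrt{\frac{8G\beta}{\alpha\sigma\sqrt d}}\right\rceil=\tilde O\left(\sqrt{G/\alpha}\right).
\end{equation}
The rest depend on an integer $B\ge B_0$, a noise multiplier $z\ge1$, and a bound $\Gamma\ge G$ on $\|g_t\|$. We take $\Gamma=G$ except in Theorem \ref{thm:zo}. Let
\begin{equation}\label{eq:p2}
n=\left\lceil\frac{2\cdot10^4RB}{\alpha\beta}\right\rceil,\quad J=\left\lceil\log_2\frac2p\right\rceil,\quad \iota=\log\frac{6Jn}p,\quad \tau=2\Gamma z\sqrt\ell,\quad \eta=\frac{\beta}{\alpha B^2m^2},
\end{equation}
where $m$ is the smallest power of two such that
\begin{equation}\label{eq:p3}
\iota\,(m\Gamma^2+2V)\le H:=10^{-4}\alpha^2Bm^2 .
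\end{equation}
We will always have $B=\tilde O(G^2/\alpha^2)$. Since $V=4\ell^2d\Gamma^2z^2$, the block length and the total number of steps $T=Jnm$ then satisfy
\begin{equation}\label{eq:T}
m=\tilde O\left(\frac{\Gamma^2}{\alpha^2B}+\frac{\Gamma z\sqrt d}{\alpha\sqrt B}\right),\qquad
T=\tilde O\left(\frac{R\Gamma^2}{\beta\alpha^3}+\frac{R\Gamma z\sqrt{dB}}{\beta\alpha^2}\right).
\end{equation}
Each step takes one oracle call and $\tilde O(d)$ arithmetic operations.

\begin{Theorem}[Privacy guarantee]\label{thm:privacy}
If each example is read at most once, then Algorithm \ref{alg}, including all its iterates, satisfies $D_a\le a/(2z^2)$ on neighboring datasets for all $a>1$. With $z=2\sqrt{\log(1/\delta)}/\epsilon$ it is $(\epsilon,\delta)$-DP.
\end{Theorem}

The utility analysis needs two lemmas. The first bounds how well a loss can correlate with noise that it sees only through a perturbed query.

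\begin{Lemma}\label{lem:hide}
Let $\zeta\sim\N(0,\omega^2I)$, and let $X$ be a square-integrable random vector with arbitrary dependence on $\zeta$. Let $Z\sim\N(0,\sigma^2I)$ be independent of $(\zeta,X)$. For every measurable $h:\R^d\to\R^d$ with $\|h\|\le G$,
\[
\big|\E\langle h(X+Z),\zeta\rangle\big|\le\frac{G\omega}{\sigma}\sqrt{\E\|X\|^2}
=\frac{G}{\sigma\sqrt d}\sqrt{\E\|X\|^2\;\E\|\zeta\|^2}.
\]
\end{Lemma}

Cauchy--Schwarz would give this bound if $F_\sigma$ had smoothness constant $G/(\sigma\sqrt d)=\tilde O(G/\beta)$. The true constant can be $\sqrt d$ times larger. The gain comes from the isotropy of $\zeta$: correlating with it requires learning about most of its coordinates. The proof uses the change-of-measure method of information-theoretic generalization bounds \cite{rz,xr}, which was combined with Gaussian perturbations of the iterates in \cite{neu}.

The second lemma says that friction absorbs the remaining correlation.

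\begin{Lemma}\label{lem:block}
Suppose the examples are drawn independently from $\mathcal P$. Condition on the history before a block. Let $(w,u)$ and $(w',u')$ be the states before and after it, and let $A=\frac1m\sum_{t=0}^{m-1}\E\|S_t\|^2$. Then the energy $\Phi(w,u)=F_\sigma(w)+\frac\eta2\|u\|^2$ satisfies
\[
\E\Phi(w',u')+\frac\eta B\E\|u'\|^2+\frac\eta4A\le\Phi(w,u)+\eta\,(m\Gamma^2+2V).
\]
\end{Lemma}

The privacy noise $V$ is charged once per block. Independent noise at batch size one would be charged at each of the $m$ steps. We can now state the main result.

\begin{Theorem}[Utility guarantee]\label{thm:utility}
Suppose the examples are drawn independently from $\mathcal P$. For any $B\ge B_0$ and $z\ge1$, Algorithm \ref{alg} returns a $(\beta,\alpha)$-stationary point of $F$ with probability at least $1-p$. With $B=B_0$ and $z=2\sqrt{\log(1/\delta)}/\epsilon$, it is $(\epsilon,\delta)$-DP and uses
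\[
N=\tilde O\left(\frac{RG^2}{\beta\alpha^3}+\frac{RG^{5/4}\sqrt d}{\epsilon\beta\alpha^{9/4}}\right)
\]
examples, with one gradient evaluation for each.
\end{Theorem}

The proof sums Lemma \ref{lem:block} over the blocks, which shows that both momenta are small in a typical window. Such a window has a short path. Its gradient sum is also small, because the update of $u$ telescopes.

The exponent $9/4$ comes from two competing requirements. A window collects the noise of $B$ independent trees, so its length $Bm$ must be at least of order $Gz\sqrt{dB}/\alpha$. On the other hand, the blocks must be short enough for Lemma \ref{lem:hide} to be useful, and this requires $B$ to be at least of order $\sqrt{G/\alpha}$.

\section{Subsampled and Gradient-Free Momentum Aggregation}\label{sec:variants}
Tran and Cutkosky \cite{tc} point out that it is unclear how to combine tree-aggregated momentum with privacy amplification. In Algorithm \ref{alg} the noise is correlated only within a block, so we can amplify the privacy of each block as a whole. We do this by sampling with replacement, which leaves the utility analysis unchanged.

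\begin{Theorem}[Privacy and utility guarantee for ERM]\label{thm:erm}
Let $F(w)=\frac1N\sum_{i=1}^Nf(w,x_i)$. There is a threshold
\[
N_0=\tilde O\left(\frac{G\sqrt{Rd}}{\epsilon\sqrt\beta\,\alpha^{3/2}}\right)
\]
such that for $N\ge N_0$ and suitable $B$ and $z$, Algorithm \ref{alg} on examples sampled uniformly with replacement is $(\epsilon,\delta)$-DP. With probability at least $1-p$ it returns a $(\beta,\alpha)$-stationary point of $F$. The number of gradient evaluations is
\[
\tilde O\left(\frac{RG^2}{\beta\alpha^3}+\frac{RG^{5/4}\sqrt d}{\beta\alpha^{9/4}}\right).
\]
\end{Theorem}

For constant $G$, $R$ and $\beta$, this attains $\alpha=\tilde O((\sqrt d/\epsilon N)^{2/3})$ with $\tilde O\big((\epsilon N)^2/d+(\epsilon N)^{3/2}/d^{1/4}\big)$ gradients. Subsampled minibatches with independent noise reach the same accuracy with $\tilde O((\epsilon N)^2/\sqrt d)$ gradients.

Next we consider the setting of \cite{ztc}, in which only function values are available. Two-point gradient estimates have norm about $G\sqrt d$. However, we apply Lemma \ref{lem:hide} only to their conditional mean, whose norm is at most $G$. The number of blocks per window therefore does not grow.

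\begin{Theorem}[Privacy and utility guarantee with function values]\label{thm:zo}
A single-pass variant of Algorithm \ref{alg}, using two function values per example and no gradients, is $(\epsilon,\delta)$-DP. With probability at least $1-p$ it returns a $(\beta,\alpha)$-stationary point of $F$ from
\[
N=\tilde O\left(\frac{dRG^2}{\beta\alpha^3}+\frac{dRG^{5/4}}{\epsilon\beta\alpha^{9/4}}\right)
\]
independent examples.
\end{Theorem}

The first term is the non-private rate of \cite{ks}; see \cite{xy} for related lower bounds. It dominates as soon as $\epsilon\ge(\alpha/G)^{3/4}$. The corresponding condition in \cite{ztc} is $\epsilon\ge\sqrt d\,\alpha/G$.

\section{Conclusions}\label{sec:conclusion}
Momentum aggregation remains useful when the loss is only Lipschitz. Random perturbation of the queries hides the tree noise from the loss for the length of a block, and friction absorbs the correlation that remains. With the dimension dependence held at $\sqrt d$, this lowers the accuracy exponent in the cost of privacy from $3$ to $9/4$.

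\textbf{Limitations:} We prove no matching lower bound for the privacy term. In particular, we do not know whether the exponent $9/4$ can be lowered to the value $2$ that is attainable for smooth losses. Our ERM result improves the running time and does not settle the optimal ERM accuracy. When $d$ is below about $\sqrt{G/\alpha}$, the privacy term of \cite{klt} is smaller than ours. We have not optimized constants or logarithms.

{\small
\begin{thebibliography}{99}
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{bbg} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
\bibitem{css} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
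\bibitem{cmo} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
\bibitem{dbw} J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{dr} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
\bibitem{goldstein} A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.
\bibitem{kairouz} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
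\bibitem{koloskova} A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. NeurIPS, 2023.
\bibitem{k26} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{klt} G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. ICML, 2025. arXiv:2410.05880.
\bibitem{ks} G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.
\bibitem{lt} D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. ICLR, 2025.
\bibitem{mn} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. CSF, 2017.
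\bibitem{neu} G. Neu, G. K. Dziugaite, M. Haghifam, D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{rz} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{tc} H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
\bibitem{xy} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{xr} A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{zljsj} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
\bibitem{zc} Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
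\bibitem{ztc} Q. Zhang, H. Tran, A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. ICLR, 2024.
\end{thebibliography}}

\appendix
\section{Proof of section \ref{sec:main}}
\subsection{Privacy}
\begin{Lemma}\label{lem:blockpriv}
Fix the state $(w,u)$ at the start of a block, and suppose $\|g_t\|\le\Gamma$ always. Consider two sequences of $m$ examples that differ in at most $r$ positions. The two laws of $(\hat S_1,\dots,\hat S_m)$ satisfy $D_a\le ar^2/(2z^2)$ for all $a>1$.
\end{Lemma}
\begin{proof}
Fix the data-independent variables $(s_t,Z_t)_t$. Reveal the noisy node values $\sum_{j\in\nu}g_j+\xi_\nu$ in order of their right endpoints. The query $q_t$ is determined by the values of nodes that end before $t$.

Let $r_\nu$ be the number of differing positions in the node $\nu$. Given the same earlier node values, the two executions use the same query points throughout $\nu$. Their sums over $\nu$ therefore differ by at most $2\Gamma r_\nu$. The nodes on each level are disjoint, so $\sum_\nu r_\nu^2\le\ell r^2$. Composition gives
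\[
D_a\le\frac{a\cdot4\Gamma^2\ell r^2}{2\tau^2}=\frac{ar^2}{2z^2}.
\]
The prefixes $\hat S_t$ are functions of the node values, and averaging over $(s_t,Z_t)_t$ preserves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
The differing example is read in at most one block. Given the earlier prefixes, that block contributes $a/(2z^2)$ by Lemma \ref{lem:blockpriv}, and every other block contributes zero. All iterates and the output are functions of the prefixes. For $z=2\sqrt{\log(1/\delta)}/\epsilon$, the conversion in Section \ref{sec:prelim} gives a privacy parameter of at most $\epsilon^2/8+\epsilon/\sqrt2\le\epsilon$.
\end{proof}

\subsection{Utility}
Let $\bar g_t$ be the expectation of $g_t$ given the history before $(s_t,Z_t,x_t)$ is drawn. Then
\begin{equation}\label{eq:mean}
\bar g_t=\int_0^1\nabla F_\sigma(y_{t-1}-s\eta v_t)\,ds,\qquad
F_\sigma(y_t)-F_\sigma(y_{t-1})=-\eta\langle\bar g_t,v_t\rangle .
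\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Sum \eqref{eq:mean} over the block and substitute $v_t=u+c_tS_{t-1}+c_t\zeta_{t-1}$:
\begin{equation}\label{eq:split}
\E F_\sigma(w')-F_\sigma(w)=-\eta\,\E\left[\langle S_m,u\rangle+\sum_{t=1}^mc_t\langle g_t,S_{t-1}\rangle+\sum_{t=1}^mc_t\langle g_t,\zeta_{t-1}\rangle\right].
\end{equation}

\textbf{The fast momentum.} We have $2\langle g_t,S_{t-1}\rangle=\|S_t\|^2-\|S_{t-1}\|^2-\|g_t\|^2$. Also $c_m=1$, $c_t-c_{t+1}=1/m$ and $c_t\le2$. Summation by parts gives
\begin{equation}\label{eq:fast}
\E\sum_{t=1}^mc_t\langle g_t,S_{t-1}\rangle\ge\frac12\E\|S_m\|^2+\frac A2-m\Gamma^2 .
\end{equation}

\textbf{The tree noise.} Fix $t$ and condition on $s_t=s$. Then
\[
q_t=w-\eta(t-1+s)u+X+Z_t,\qquad X=-\eta\sum_{j<t}c_j\hat S_{j-1}-\eta sc_t\hat S_{t-1}.
\]
The vectors $\hat S_0,\dots,\hat S_{t-1},\zeta_{t-1}$ are jointly independent of $(s_t,Z_t,x_t)$. By the inequalities of Minkowski and Jensen,
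\[
\sqrt{\E\|X\|^2}\le2\eta\sum_{j=0}^{m-1}\sqrt{\E\|\hat S_j\|^2}\le2\eta m\big(\sqrt A+\sqrt V\big),
\]
where the expectations in the sum are not conditioned on $s_t$.

Apply Lemma \ref{lem:hide} with $h(y)=\nabla F(w-\eta(t-1+s)u+y)$ and $\zeta=\zeta_{t-1}$, for which $\omega^2\le V/d$. Average over $s$ and sum over $t$ to obtain
\begin{equation}\label{eq:noise}
\left|\E\sum_{t=1}^mc_t\langle g_t,\zeta_{t-1}\rangle\right|
\le\frac{4G\eta m^2}{\sigma\sqrt d}\sqrt V\big(\sqrt A+\sqrt V\big)\le\frac A4+\frac{3V}4 .
\end{equation}
The last step uses $\sqrt{AV}\le(A+V)/2$ and the fact that, since $B\ge B_0$,
\[
\frac{4G\eta m^2}{\sigma\sqrt d}=\frac{4G\beta}{\alpha B^2\sigma\sqrt d}\le\frac12 .
\]

\textbf{The slow momentum.} The root noise $\zeta_m$ is independent of $S_m$. Hence
\begin{equation}\label{eq:slow}
\frac12\E\|u+\hat S_m\|^2\le\frac12\|u\|^2+\E\langle S_m,u\rangle+\frac12\E\|S_m\|^2+\frac V2 .
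\end{equation}
Insert \eqref{eq:fast} and \eqref{eq:noise} into \eqref{eq:split}, and add $\eta$ times \eqref{eq:slow}. The terms containing $S_m$ cancel, leaving
\[
\E F_\sigma(w')+\frac\eta2\E\|u+\hat S_m\|^2+\frac\eta4A\le\Phi(w,u)+\eta\left(m\Gamma^2+\frac54V\right).
\]
Finally, $\|u+\hat S_m\|^2=(1-1/B)^{-2}\|u'\|^2\ge(1+2/B)\|u'\|^2$.
\end{proof}

Write $W=Bm$ for the number of steps in a window. Then $\eta=\beta/(\alpha W^2)$ and $\sqrt{BH}=\alpha W/100$.

\begin{Lemma}\label{lem:exists}
Each run contains an accepted window with probability at least $0.6$.
\end{Lemma}
\begin{proof}
Let $u_k$ be the slow momentum before block $k$, so $u_1=0$. Let $A_k$ be the unconditional expectation of $\frac1m\sum_{t<m}\|S_t\|^2$ in block $k$. We have
\[
F_\sigma(w_0)-\inf F_\sigma\le R+G\sigma\sqrt d\le2R .
\]
Since $\eta H=10^{-4}\alpha\beta/B$, the choice of $n$ gives $2R\le n\eta H$. Summing Lemma \ref{lem:block} and using \eqref{eq:p3}, we obtain
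\[
\sum_{k=1}^n\left(\frac1B\E\|u_{k+1}\|^2+\frac{A_k}4\right)\le2nH .
\]

Choose $b$ uniformly from $\{1,\dots,n-B+1\}$, independently of the run. There are at least $n/2$ choices, because $n\ge2B$. Therefore
\begin{equation}\label{eq:typical}
\E\|u_{b+j}\|^2\le4BH\quad(0\le j\le B),\qquad \E A_{b+j}\le16H\quad(0\le j<B).
\end{equation}

The update of $u$ can be written as $M_k=u_{k+1}-u_k+u_{k+1}/(B-1)$. Since $B\ge2$, \eqref{eq:typical} gives
\[
\E\left\|\sum_{k=b}^{b+B-1}M_k\right\|
=\E\left\|u_{b+B}-u_b+\frac1{B-1}\sum_{j=1}^Bu_{b+j}\right\|\le8\sqrt{BH}=0.08\,\alpha W .
\]

In block $k$ we have $\Lambda_k\le\eta m\|u_k\|+2\eta\sum_{t<m}\|\hat S_t\|$. By \eqref{eq:typical} and $V\le H$,
\[
\E\sum_{k=b}^{b+B-1}\Lambda_k\le\eta W\left(2\sqrt{BH}+8\sqrt H+2\sqrt V\right)\le12\eta W\sqrt{BH}=0.12\,\beta .
\]
By Markov's inequality, the window starting at block $b$ is rejected with probability at most $0.16+0.24=0.4$.
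\end{proof}

\begin{Lemma}\label{lem:sound}
With probability at least $1-p/2$, the starting point $w$ of every accepted window satisfies $\|\nabla F(w)\|_\beta\le7\alpha/8$.
\end{Lemma}
\begin{proof}
Fix a window. Let $t$ range over its $W$ steps, and let $\Xi$ be the sum of its $B$ root noises. Then
\[
\sum_t\bar g_t=\sum_kM_k-\Xi-\sum_t(g_t-\bar g_t).
\]

The last sum is a martingale with increments of norm at most $2\Gamma$. Condition \eqref{eq:p3} implies $W\ge10^4\iota\Gamma^2/\alpha^2$. By Lemma \ref{lem:conc}(a), the norm of this sum exceeds $\alpha W/8$ with probability at most $2\exp(-\alpha^2W/(512\Gamma^2))\le2e^{-\iota}$.

By Lemma \ref{lem:conc}(b), except with probability $e^{-\iota}$,
\[
\|\Xi\|^2\le B\tau^2\big(\sqrt d+\sqrt{2\iota}\big)^2\le6\iota BV\le3BH\le(\alpha W/8)^2 .
\]
There are at most $Jn$ windows. Both bounds therefore hold for all of them except with probability $3Jne^{-\iota}=p/2$. On this event, every accepted window has $\|\frac1W\sum_t\bar g_t\|\le3\alpha/4$.

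Now fix the realized path of such a window. Form a random point $Y$ by choosing a uniform step, taking a uniform point on that step, and adding a fresh $Z\sim\N(0,\sigma^2I)$. By \eqref{eq:mean}, $\E\nabla F(Y)=\frac1W\sum_t\bar g_t$. The path stays within $\beta/2$ of $w$, so \eqref{eq:p1} and Lemma \ref{lem:conc}(b) give
\[
P[\|Y-w\|>\beta]\le P[\|Z\|>\beta/2]\le\frac{\alpha}{16G}.
\]
Lemma \ref{lem:gold} now yields $\|\nabla F(w)\|_\beta\le3\alpha/4+\alpha/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
The runs are independent. By Lemma \ref{lem:exists}, the probability that no window is accepted is at most $2^{-J}\le p/2$. Together with Lemma \ref{lem:sound}, this proves the utility claim. Privacy is Theorem \ref{thm:privacy}. The sample bound is \eqref{eq:T} with $\Gamma=G$ and $\sqrt B=\tilde O((G/\alpha)^{1/4})$.
\end{proof}

\section{Proof of section \ref{sec:variants}}
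\subsection{Proof of Theorem \ref{thm:erm}}
Take $B=\max\{B_0,\lceil G^2/(\alpha^2d)\rceil\}$, and let $K=Jn$ be the total number of blocks. Set
\[
\delta_0=\frac{\delta}{4K},\qquad r=\lceil\log_2(1/\delta_0)\rceil,\qquad z=2r\sqrt{\log(1/\delta_0)},\qquad N_0=\frac{6m\sqrt{8K\log(2/\delta)}}{\epsilon}.
\]
Note that $K$ does not depend on $m$ or $z$, and that $z=\tilde O(1)$.

\textbf{Privacy.} We use a direct form of the coupling argument for amplification \cite{bbg}. Fix neighboring datasets that differ in record $i$, and fix the state before a block. Let $Q$ and $Q'$ be the two laws of the block's prefixes. Let $\kappa$ count the draws of $i$ in the block, and put $\gamma=m/N\le1/2$. Then
\[
\pi_0:=P[\kappa=0]\ge1-\gamma\ge\tfrac12,\qquad P[\kappa>r]\le\gamma^r\le\delta_0 .
\]
Conditionally on $\kappa=0$, both datasets give the same law $Q_0$. In particular $Q'\ge\pi_0Q_0$.

Now condition on $1\le\kappa\le r$, and replace each draw of $i$ by an independent uniform index other than $i$. The new index sequence has exactly the law conditioned on $\kappa=0$, and it differs from the old one in at most $r$ positions. By Lemma \ref{lem:blockpriv} and the choice of $z$, the outputs on any two such sequences satisfy the $(1,\delta_0)$-DP inequality. Hence for every event $E$,
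\begin{align*}
Q(E)&\le\pi_0Q_0(E)+\gamma\big(eQ_0(E)+\delta_0\big)+\delta_0\\
&\le(1+2e\gamma)\,\pi_0Q_0(E)+2\delta_0\le e^{6\gamma}Q'(E)+2\delta_0 .
\end{align*}

Thus each block is $(\epsilon_1,2\delta_0)$-DP with $\epsilon_1=6\gamma\le\epsilon/\sqrt{8K\log(2/\delta)}$. By advanced composition \cite[Theorem 3.20]{dr}, the $K$ blocks together are
\[
\left(\epsilon_1\sqrt{2K\log(2/\delta)}+K\epsilon_1(e^{\epsilon_1}-1),\ 2K\delta_0+\delta/2\right)\text{-DP}.
\]
The first parameter is at most $\epsilon/2+2K\epsilon_1^2\le\epsilon$, and the second equals $\delta$.

\textbf{Utility.} Apply Theorem \ref{thm:utility} to the empirical distribution. Our choice of $B$ gives $\sqrt{dB}=O(\sqrt{dB_0}+G/\alpha)$, so \eqref{eq:T} yields the stated number of gradient evaluations. Since $B\ge G^2/(\alpha^2d)$, \eqref{eq:T} also gives $m=\tilde O(G\sqrt d/(\alpha\sqrt B))$. Combining this with $K=\tilde O(RB/(\alpha\beta))$ gives the stated bound on $N_0$.\qed

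\subsection{Proof of Theorem \ref{thm:zo}}
Take $B=B_0$ and $z=2\sqrt{\log(1/\delta)}/\epsilon$. At each step draw a fresh $U_t\sim\N(0,I)$ and form
\[
g_t^\circ=a_tU_t,\qquad a_t=\frac{f(q_t+\sigma U_t,x_t)-f(q_t-\sigma U_t,x_t)}{2\sigma}.
\]
Let $g_t$ be the projection of $g_t^\circ$ onto the ball of radius $\Gamma=G\lambda(\sqrt d+\lambda)$. Here $\lambda\ge3$ is the smallest integer such that
\[
\pi:=3e^{-\lambda^2/2}\le\min\left\{\frac1{10nm},\ \left(\frac{\alpha}{8\Gamma}\right)^2\right\}.
\]
Both $m$ and $\Gamma$ grow polynomially in $\lambda$ and the other parameters, so $\lambda=\tilde O(1)$. Substituting $\Gamma=\tilde O(G\sqrt d)$ in \eqref{eq:T} gives the sample bound.

\textbf{Privacy.} We have $\|g_t\|\le\Gamma$. The proofs of Lemma \ref{lem:blockpriv} and Theorem \ref{thm:privacy} apply after also fixing the variables $U_t$.

\textbf{Utility.} Gaussian integration by parts gives $\E[g_t^\circ\mid q_t]=\nabla F_\sigma(q_t)$. Given $q_t$ and $x_t$, the scalar $a_t$ is an odd $G$-Lipschitz function of $U_t$. By Lemma \ref{lem:conc}(b), $P[|a_t|>Gy]\le2e^{-y^2/2}$ for all $y\ge0$, and hence $\E a_t^4\le16G^4$. Since $\E\|U_t\|^4\le3d^2$, we have, conditionally on $q_t$,
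\[
\E\|g_t^\circ\|^2\le7G^2d\le\Gamma^2,\qquad P[g_t\ne g_t^\circ]\le\pi,\qquad \|\E[g_t-g_t^\circ]\|\le\Gamma\sqrt\pi\le\frac\alpha8 .
\]

The proofs of Lemmas \ref{lem:block} and \ref{lem:exists} use only the conditional mean of the gradient estimate and the bound $\Gamma^2$ on its second moment. They therefore apply to a run with the unclipped estimates $g_t^\circ$, with the $G$-Lipschitz function $F_\sigma$ in place of $F$. The initial gap of its smoothing $F_{\sqrt2\sigma}$ is at most $R+\sqrt2G\sigma\sqrt d\le2R$, as required. A clipped run coincides with an unclipped run except with probability $nm\pi\le0.1$. So each clipped run contains an accepted window with probability at least $1/2$, and all $J$ runs fail with probability at most $p/2$.

The concentration step of Lemma \ref{lem:sound} applies to the clipped estimates. Their conditional means are within $\alpha/8$ of the segment averages of $\nabla F_{\sqrt2\sigma}$. Since $\sqrt2/3\le1/2$, a vector drawn from $\N(0,2\sigma^2I)$ still has norm above $\beta/2$ with probability at most $\alpha/(16G)$. Hence, except with probability $p/2$, every accepted window starts at a point with $\|\nabla F\|_\beta\le7\alpha/8+\alpha/8=\alpha$.\qed

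\section{Technical Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $Q_1$ be the law of $(\zeta,X,X+Z)$ and $Q_0$ the law of $(\zeta,X,Z)$. They agree on the first two coordinates. Given these, the third coordinates are Gaussians with covariance $\sigma^2I$ whose means differ by $X$. Thus $\mathrm{KL}(Q_1\|Q_0)=\E\|X\|^2/(2\sigma^2)$.

Put $\phi(\zeta,X,Y)=\langle h(Y),\zeta\rangle$. Under $Q_0$ the vectors $Y$ and $\zeta$ are independent, so $\log\E_{Q_0}e^{\theta\phi}\le\theta^2G^2\omega^2/2$ for all $\theta\in\R$. The Donsker--Varadhan inequality states that $\E_{Q_1}\psi\le\mathrm{KL}(Q_1\|Q_0)+\log\E_{Q_0}e^\psi$. With $\psi=\theta\phi$ it gives
\[
\theta\,\E\langle h(X+Z),\zeta\rangle\le\frac{\E\|X\|^2}{2\sigma^2}+\frac{\theta^2G^2\omega^2}2 .
\]
Optimizing over $\theta$ of either sign proves the claim.
\end{proof}

\begin{Lemma}\label{lem:gold}
If $Y$ has a density, then $\|\nabla F(w)\|_\beta\le\|\E\nabla F(Y)\|+2G\,P[\|Y-w\|>\beta]$.
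\end{Lemma}
\begin{proof}
Fix $g_0\in\partial_\beta F(w)$. Let $g=\nabla F(Y)$ if $\|Y-w\|\le\beta$, and $g=g_0$ otherwise. Almost surely $g$ lies in the compact convex set $\partial_\beta F(w)$, so $\E g$ does too. Moreover $\|\E g-\E\nabla F(Y)\|\le2G\,P[\|Y-w\|>\beta]$.
\end{proof}

\begin{Lemma}[Standard concentration bounds]\label{lem:conc}
(a) \cite[Theorem 3.5]{pinelis} If $X_1,\dots,X_W$ are martingale differences in $\R^d$ with $\|X_t\|\le c$, then $P[\|\sum_tX_t\|\ge y]\le2\exp(-y^2/(2Wc^2))$ for all $y\ge0$.

(b) If $U\sim\N(0,I)$ and $\psi$ is $1$-Lipschitz, then $P[\psi(U)\ge\E\psi(U)+y]\le e^{-y^2/2}$ for all $y\ge0$. In particular, $P[\|U\|\ge\sqrt d+y]\le e^{-y^2/2}$.
\end{Lemma}

\end{document}
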